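# Dynamic traffic assignment with periodic planning horizon and constant demand: the price of a steady assignment

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether a system optimum should be constant in time when the travel demand is. The model is the continuous-time version of the periodic model of Nahapetyan and Lawphongpanich, in which the time to traverse an arc depends on the number of cars on it at entry. Travel time functions are smooth, convex and increasing, and the demand can be routed below capacity. On every network, a steady optimum that divides some origin-destination pair between two paths is beaten by an oscillating assignment on all sufficiently long horizons. The steady optimum costs at most twice the periodic one, and the factor 2 is best possible. The worst-case factor is $1+1/p$ for travel times $\alpha+\beta x^p$ with $p\ge1$, and $2\ell/(\ell+1)$ for $\ell$ identical parallel arcs. A static convex program gives a lower bound that becomes exact on every network when the horizon is long and the arcs are divided into many lanes. When the arcs are instead cut into $n\ge2$ consecutive segments, the worst-case factor lies between $2n/(2n-1)$ and $n/(n-1)$.

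**Keywords** Dynamic traffic assignment · Periodic flows · System optimum · Whole-link travel time

## 1 Introduction

Among the dynamic traffic assignment models that followed Merchant and Nemhauser [14], many let the time to traverse an arc depend on the number of cars on it at the moment of entry (see, e.g. [5, 8]). Nahapetyan and Lawphongpanich [15] formulate a system optimal model of this kind on a circular planning horizon. In their two-arc example, the optimal solution sends all cars to one arc, then all to the other, and so on. They attribute this to an operator who reacts to very small differences in travel time. The demand in that example varies, and cars entering in the same time step do not delay each other, so one might also blame the data or the discretization.

This paper removes both explanations. Time is continuous and the demand is constant. The question is whether the system optimum is then steady and, if not, how much a steady assignment can lose. A circular horizon suits this question because it has no initial or final period from which an assignment could profit.

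Earlier work falls into two groups. In the first, variation in time does not help. Stationary flows are optimal for convex costs and fixed transit times (Orlin [16]), and a static flow gives the long-run optimum in deterministic queueing networks with constant inflow (Scarsini et al. [17]). Köhler and Skutella [12], in whose model all cars on an arc share one speed, obtain their lower bound by averaging a dynamic flow into a static one. Periodic inputs also yield no gain in the bottleneck and ribosome flow models of [11, 13].

The second group is closer to the present model. Daganzo [7] and Carey and McCartney [6] examine how whole-link travel times respond to a given inflow, and the latter describe oscillating outflows. Antoniuk and Reiher [2] color a circle with $\ell$ colors so as to minimize the measure of equally colored pairs at distance at most one, and prove that cyclically alternating blocks are optimal. Formally, this is our problem for identical parallel affine arcs, to first order in the congestion coefficient. In that limit congestion does not affect how long a car stays on an arc. To our knowledge, the comparison of steady and periodic optima has not been made for the model itself.

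We show that, on long horizons, the steady optimum fails to be optimal whenever it splits an origin-destination (OD) pair (Theorem 1). In a steady stream every car finds the arc at its full occupancy, whereas the average car of a platoon entering an empty arc finds half as many cars ahead. Platoons turn out to be the best use of an arc. This leads to a convex program that bounds the periodic optimum, to the sharp factors $2$ and $1+1/p$, and to the limiting value of the optimum on any network with many lanes (Theorems 2 and 3). For the two-arc network of [15] the sharp factor is $4/3$ (Theorem 5).

It may be objected that the gain belongs to the model and not to the road. The use of whole-link functions in [15] rests on the result of Carey and Ge [5] that they approach the Lighthill–Whitham–Richards model as links are subdivided. An optimizer, however, may choose a new oscillation for each subdivision. Theorem 4 shows that, with $n$ segments per arc, it can save at most a fraction $1/n$ on any network, and this order is attained.

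Throughout, travel time functions are smooth, convex and increasing, the demand can be routed below capacity, and there is no waiting at nodes and no spillback. We make no claim about a fixed positive time step. Section 2 describes the model, and Sect. 3 shows when steady assignments can be improved. Section 4 derives the bounds, Sect. 5 treats parallel arcs, and Sect. 6 lists what remains open.

## 2 Periodic planning horizon with constant demand

Let $G(N,A)$ be the network and $C$ the set of OD pairs. Pair $k\in C$ has a constant demand rate $h^k>0$. We represent the circular horizon by $T$-periodic functions on the real line and write $\langle\cdot\rangle$ for the mean over a period. The subscript $a$ is dropped when only one arc is involved.

**(A1)** Each travel time function $\phi_a:[0,\infty)\to(0,\infty)$ is continuous, convex and strictly increasing, and it is twice continuously differentiable on $(0,\infty)$.

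A *loading* of an arc consists of two continuous functions. The first is a nondecreasing count $U$ of entering cars, with $U(t+T)=U(t)+\lambda T$. The second is the $T$-periodic number $x\ge0$ of cars on the arc. They satisfy

$$x(t)=\int_{\{s:\ s\le t<E(s)\}}dU(s),\qquad E(s)=s+\phi(x(s)).\tag{1}$$

Thus $\lambda$ is the mean flow, $E(s)$ is the exit time of a car entering at $s$, and $V=U-x$ counts the exits. By Fubini's theorem, the travel time incurred per unit of time is

$$\frac1T\int_0^T\phi(x)\,dU=\langle x\rangle .\tag{2}$$

An *assignment* consists of a loading of each arc and a division of each $dU_a$ into periodic flows of the OD pairs. Cars are conserved at nodes without waiting. Those of pair $k$ appear at its origin at rate $h^k$ and disappear at its destination. The cost of an assignment is $\sum_a\langle x_a\rangle$, and $Z_T$ denotes the infimum of this cost.

As in the basic model of [15], First-In-First-Out (FIFO) is not imposed, and our lower bounds hold without it. The assignments that we construct are FIFO in the sense that no car overtakes another.

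The mean flows of any assignment belong to the set $\Lambda$ of arc flow vectors of static multi-commodity flows that meet the demands. Call $\kappa_a=\sup_x x/\phi_a(x)$ the capacity of arc $a$.

**(A2)** Some $\lambda\in\Lambda$ has $\lambda_a<\kappa_a$ for all $a$.

An assignment is *steady* if all flow rates and all $x_a$ are constant. Equation (1) then reads $x=\lambda\phi(x)$. Let $m=m(\lambda)$ be the smallest root, with $m=\infty$ if there is none. For $\lambda>0$ and finite $m$, put

$$\tau=\phi(m),\qquad b=\phi'(m),\qquad \rho=\lambda b .$$

The function $x-\lambda\phi(x)$ is concave and negative at zero. Hence $\rho\le1$, with strict inequality when $\lambda<\kappa$. The derivative $m'(\lambda)=\tau/(1-\rho)$ is increasing and tends to infinity as $\lambda\uparrow\kappa$. The steady optimum is therefore the value of the convex program

$$Z^{\rm st}=\min_{\lambda\in\Lambda}\ \sum_{a\in A}m_a(\lambda_a).\tag{3}$$

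A minimizer is below capacity on every arc, since otherwise a short step toward the flow in (A2) would lower its cost. Because each $m_a$ is increasing, it is a sum of flows on simple paths. Clearly $Z_T\le Z^{\rm st}$. We call $Z^{\rm st}/\inf_TZ_T$ the *price of steadiness* of the instance.

## 3 Nonoptimality of steady assignments

To improve a steady assignment, we shift a small oscillating flow between two paths and examine the second variation of the cost. This is the frequency test of periodic control [3]. It requires a periodic loading near the steady one, although the paths may induce cycles, and one frequency that is favorable on all arcs at once.

Fix positive flows $f_r$ on finitely many paths $r=(a_1,a_2,\dots)$ whose arc flows $\lambda_a$ are below capacity, and discard the unused arcs. Write the number of cars on path $r$ that have completed $i$ arcs by time $t$ as

$$H_{r,i}(t)=f_r\bigl(t-\tau_{a_1}-\dots-\tau_{a_i}+\xi_{r,i}(t)\bigr),\qquad i\ge0 .$$

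Let $\sum_{(a)}$ denote a sum over the pairs $(r,i)$ with $a_i=a$, and define

$$I_a=\sum\nolimits_{(a)}f_r\xi_{r,i-1},\qquad O_a=\sum\nolimits_{(a)}f_r\xi_{r,i},\qquad D_a=I_a-O_a .$$

Arc $a$ then has inflow rate $\lambda_a+I_a'$ and holds $m_a+D_a$ cars. Its travel time is $\tau_a+\zeta_a$, where $\zeta_a=\phi_a(m_a+D_a)-\tau_a$. With $a=a_i$, the propagation condition $H_{r,i}(E_a(t))=H_{r,i-1}(t)$ becomes

$$\xi_{r,i}\bigl(t+\tau_a+\zeta_a(t)\bigr)=\xi_{r,i-1}(t)-\zeta_a(t).\tag{4}$$

If a periodic solution of (4) is small in $C^1$, then all $H_{r,i}$ and $E_a$ are strictly increasing, so it defines FIFO loadings of the arcs. The linearization of (4) is

$$\xi_{r,i}(t+\tau_a)=\xi_{r,i-1}(t)-b_aD_a(t).\tag{5}$$

The quadratic form in the next proof is modeled on Bramson's entropy for FIFO fluid networks [4].

**Lemma 1** *Fix $\omega>0$ and real numbers $c_r$. For $\xi_{r,0}=c_r\cos\omega t$, system (5) has a unique continuous $2\pi/\omega$-periodic solution $\bar\xi$, and it is sinusoidal with frequency $\omega$. For $\xi_{r,0}=\varepsilon c_r\cos\omega t$ and small $\varepsilon>0$, system (4) has a $2\pi/\omega$-periodic solution $\xi^\varepsilon$ such that $\xi^\varepsilon/\varepsilon\to\bar\xi$ in $C^1$ as $\varepsilon\to0$.*

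*Proof* The unknown is $\xi=(\xi_{r,i})_{i\ge1}$. Write the right side of (5) as $L\xi+\sigma$, where $L$ is a constant matrix and the sinusoid $\sigma$ collects the terms containing $\xi_{r,0}$. Define

$$Q(\xi)=\sum_{r,\,i\ge1}f_r\xi_{r,i}^2+\sum_a\frac{b_a}{1-\rho_a}O_a^2,\qquad J(\xi)=\sum_{r,\,i\ge1}4^{-i}f_r\xi_{r,i}^2 .$$

To estimate $L$, set $\xi_{r,0}=0$. The map $L$ replaces $O_a$ by $I_a-\rho_aD_a$, and expanding the squares gives

$$\sum\nolimits_{(a)}f_r(\xi_{r,i-1}-b_aD_a)^2+\frac{b_a(I_a-\rho_aD_a)^2}{1-\rho_a}=\sum\nolimits_{(a)}f_r\xi_{r,i-1}^2+\frac{b_aO_a^2}{1-\rho_a}-b_aD_a^2 .$$

Summing over $a$ yields $Q(L\xi)\le Q(\xi)-\sum_ab_aD_a^2$. The inequality $(y-z)^2\le2y^2+2z^2$ gives $J(L\xi)\le\frac12J(\xi)+\frac12\sum_a\rho_ab_aD_a^2$. Thus $Q+J$ decreases by at least $J/2$ under $L$. In the Euclidean norm $|\xi|^2=Q(\xi)+J(\xi)$, the matrix $L$ therefore has norm $\gamma<1$.

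For periodic $\xi$, put $\|\xi\|^2=\langle|\xi|^2\rangle$. The form $|\xi|^2$ is a sum of one form per arc, each involving only the coordinates with $a_i=a$. Shifting each of these blocks by its own $\tau_a$ preserves $\|\cdot\|$. So (5) is the fixed point equation of a contraction that preserves the sinusoids of frequency $\omega$. This proves the first claim.

Equation (4) says that $\xi=F(\xi)$, where $F(\xi)_{r,i}=\chi_{r,i}\circ E_a^{-1}$ and $\chi_{r,i}=\xi_{r,i-1}-\zeta_a$. Choose $R$ with $\gamma R+\max(\|\sigma\|,\|\sigma''\|)<R$. Let $K$ be the set of periodic functions in the Sobolev space $H^2$ with $\|\xi\|\le R\varepsilon$ and $\|\xi''\|\le R\varepsilon$. This set is convex and compact in $C^1$, and its members have $C^1$ norm $O(\varepsilon)$.

On $K$ we have $E_a'=1+O(\varepsilon)$ uniformly, and $\zeta_a''=\phi_a'D_a''+\phi_a''(D_a')^2$. It follows that

$$\chi=L\xi+\varepsilon\sigma+O(\varepsilon^2),\qquad \chi''=L\xi''+\varepsilon\sigma''+O(\varepsilon^2)$$

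in $L^2$. Moreover, block by block,

$$(\chi\circ E^{-1})''\circ E=\frac{\chi''}{(E')^2}-\frac{\chi'E''}{(E')^3}=\chi''+O(\varepsilon^2)$$

in $L^2$, and composition with $E_a^{-1}$ changes the norm of a block by a factor $1+O(\varepsilon)$. Both $\|F(\xi)\|$ and $\|F(\xi)''\|$ are therefore at most $R\varepsilon$ when $\varepsilon$ is small. Since $F$ is continuous in $C^1$, Schauder's theorem gives a fixed point $\xi^\varepsilon\in K$.

Finally, $\xi^\varepsilon/\varepsilon$ is bounded in $H^2$ and hence precompact in $C^1$. Each of its limit points solves (5) and so equals $\bar\xi$. □

**Theorem 1** *Assume (A1) and (A2). Suppose that a minimizer of (3) has a decomposition into simple paths in which some OD pair uses two different paths. Then $Z_T<Z^{\rm st}$ for all sufficiently large $T$. The improvement is attained by FIFO assignments whose flow rates are arbitrarily close to the steady ones.*

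*Proof* Let $r_1$ and $r_2$ be the two paths. Apply Lemma 1 with $c_{r_1}=1/f_{r_1}$, $c_{r_2}=-1/f_{r_2}$ and all other $c_r=0$. This leaves every demand constant, so $\xi^\varepsilon$ defines an assignment.

On each arc, (2) states that $m+\langle D\rangle=\langle(\lambda+I')\,\phi(m+D)\rangle$. Taylor's formula gives

$$(1-\rho)\langle D\rangle=b\langle I'D\rangle+\tfrac12\lambda\phi''(m)\langle D^2\rangle+o(\varepsilon^2).$$

Let $\hat I$ and $\hat D$ be the complex amplitudes of $I$ and $D$ for the solution $\bar\xi$, and let $z=e^{\mathrm i\omega\tau}$. Multiplying (5) by $f_r$ and summing gives $O(t+\tau)=(1-\rho)I(t)+\rho O(t)$. Hence $\hat D=\hat I\,(z-1)/(z-\rho)$, and

$$\langle D\rangle=\frac{\varepsilon^2|\hat I|^2}{2(1-\rho)|z-\rho|^2}\Bigl[(1-\rho)\,b\,\omega\sin\omega\tau+\lambda\phi''(m)(1-\cos\omega\tau)\Bigr]+o(\varepsilon^2).\tag{6}$$

Some arc has $\hat I_a\neq0$. Otherwise, all $\hat D_a$ vanish and (5) makes every $\bar\xi_{r,i}$ a translate of $c_r\cos\omega t$. An arc that lies on $r_1$ but not on $r_2$ then has $|\hat I_a|=1$, a contradiction.

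Choose $\omega_0>0$ so small that $\sin\omega_0\tau_a>0$ for all $a$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\Omega$ for which all $\Omega\tau_a$ are as close as we wish to multiples of $2\pi$. For $\omega=\Omega-\omega_0$, every $\sin\omega\tau_a$ is then below a fixed negative number. When $\Omega$ is large enough, the bracket in (6) is negative on every arc, and it stays negative on an open interval of frequencies.

For all large $T$, this interval contains a multiple of $2\pi/T$. With that frequency and small $\varepsilon$, the assignment is $T$-periodic and costs $Z^{\rm st}+\sum_a\langle D_a\rangle<Z^{\rm st}$. □

## 4 Bounds for the periodic system optimum

Although averaging an assignment over time can increase its cost, a static lower bound is still available. Let

$$\Phi(x)=\int_0^x\phi(y)\,dy,\qquad \psi(\lambda)=\frac{\Phi(m(\lambda))}{\phi(m(\lambda))},$$

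with $\psi=\infty$ where $m=\infty$. Since $\psi(\lambda)=\lambda\Phi(m)/m$, it charges each car the mean of $\phi$ over $[0,m]$ in place of $\phi(m)$. The ratio $\Phi(x)/x$ is increasing, so $\psi$ is increasing and

$$\psi(\lambda)=\min\{\nu\,\Phi(\lambda/\nu):\ \nu>0,\ \nu\,\phi(\lambda/\nu)\le1\}.$$

Perspectives of convex functions are jointly convex, so $\psi$ is convex. The lower-bound problem is

$$Z^{\rm low}=\min_{\lambda\in\Lambda}\ \sum_{a\in A}\psi_a(\lambda_a).\tag{7}$$

The next proof divides an arbitrary flow into platoons by the greedy rule for covering an interval graph with cliques (see, e.g. [10]).

**Lemma 2** *Every loading with mean flow $\lambda$ has $\langle x\rangle\ge\psi(\lambda)$. In particular, $m(\lambda)$ is finite.*

*Proof* Assume $\lambda>0$, and let $S$ be the support of $dU$. Take $t_0\in S$ and define

$$t_{i+1}=\max\{s\in S:E(s)\le t_i\},\qquad q_i=U(t_i)-U(t_{i+1}).$$

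The steps $t_i-t_{i+1}$ lie between $\phi(0)$ and $T+\max\phi(x)$. All cars entering during $(t_{i+1},t_i]$ leave after $t_i$. Hence $x(s)\ge U(s)-U(t_{i+1})$ on this interval. These $q_i$ cars thus have total travel time at least $\Phi(q_i)$. Also, $t_{i-1}-t_i\ge\phi(x(t_i))\ge\phi(q_i)$ for $i\ge1$.

Let $(q,\theta)$ be a limit point of $\bigl(\frac1j\sum_{i=1}^jq_i,\ \frac1j(t_0-t_j)\bigr)$ as $j\to\infty$. Periodicity, (2) and Jensen's inequality give

$$q=\lambda\theta,\qquad\theta\ge\phi(q),\qquad\theta\langle x\rangle\ge\Phi(q).$$

The first two relations imply $q\ge m(\lambda)$. The third then gives $\langle x\rangle\ge\lambda\Phi(q)/q\ge\psi(\lambda)$. □

**Theorem 2** *Under (A1) and (A2), for every $T$,*

$$Z^{\rm low}\le Z_T\le Z^{\rm st}\le2Z^{\rm low}.$$

*If $\phi_a(x)=\alpha_a+\beta_ax^{p_a}$ with all $p_a\ge p\ge1$, then $Z^{\rm st}\le(1+1/p)Z^{\rm low}$.*

*Proof* The first inequality follows by summing Lemma 2 over the arcs. Integrating $\phi(y)\ge\tau-b(m-y)$ over $[0,m]$ and using $bm=\rho\tau$ gives $\psi\ge(1-\rho/2)m\ge m/2$. For $\phi=\alpha+\beta x^p$, direct integration gives

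$$\psi(\lambda)=\Bigl(1-\frac{\rho}{p+1}\Bigr)m(\lambda)\ge\frac p{p+1}\,m(\lambda).\tag{8}$$

It remains to evaluate the objective of (3) at a minimizer of (7). □

Let $G^\ell$ be the network in which each arc $a$ is replaced by $\ell$ parallel arcs, or *lanes*, with travel time $\phi_a(\ell x)$. A lane with flow $\lambda$ contributes $m_a(\ell\lambda)/\ell$ to (3) and $\psi_a(\ell\lambda)/\ell$ to (7). By convexity, $G^\ell$ has the same $Z^{\rm st}$ and $Z^{\rm low}$ as $G$. Its periodic optimum, on the other hand, approaches the lower bound.

**Theorem 3** *Assume (A1) and (A2), and let $\epsilon>0$. For every sufficiently large $T$, and then for every sufficiently large $\ell$, there is a FIFO assignment on $G^\ell$ with cost at most $Z^{\rm low}+\epsilon$. Consequently,*

$$\lim_{\ell\to\infty}\ \inf_TZ_T(G^\ell)=Z^{\rm low}.$$

*Proof* Mix a minimizer of (7) with a small amount of the flow in (A2) and remove cycles. This gives path flows $f_r>0$ that are below capacity and satisfy $\sum_a\psi_a(\lambda_a)<Z^{\rm low}+\epsilon/2$.

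On a used arc $\rho_a<1$, so every $\theta_a$ slightly larger than $\tau_a$ satisfies $\phi_a(\lambda_a\theta_a)<\theta_a$. When $T$ is large, we can choose such $\theta_a$ with $T/\theta_a$ an integer and

$$\sum_a\Phi_a(\lambda_a\theta_a)/\theta_a<Z^{\rm low}+\epsilon .\tag{9}$$

On each arc $a$ of path $r$, reserve $\ell_{r,a}=\lfloor\ell f_r/\lambda_a\rfloor$ lanes for that path. Different paths then do not interact. Cut the stream of path $r$ arriving at $a$ into consecutive platoons of $q=f_r\theta_a/\ell_{r,a}$ cars, and send these to the reserved lanes in cyclic order. Note that $\ell q\to\lambda_a\theta_a$ as $\ell\to\infty$.

We claim that, at each node of $r$, the cumulative count is continuous, has $T$-periodic increments, and equals $f_rt+\text{const}+O(1/\ell)$. This holds at the origin. Suppose that it holds at the entrance of $a$. Each platoon then enters within a time $O(1/\ell)$, and successive platoons on one lane start $\theta_a+O(1/\ell)$ apart.

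Give the car at position $y\in[0,q]$ of a platoon the travel time $\phi_a(\ell y)$. For large $\ell$, no car leaves while its platoon is still entering. Because $\phi_a(\lambda_a\theta_a)<\theta_a$, the platoon has left before the next one arrives on its lane. The car at position $y$ therefore finds exactly $y$ cars on the lane, and we have a FIFO loading. It is $T$-periodic because $f_rT$ is a multiple of $q\,\ell_{r,a}$.

The car at position $y$ of the $j$th platoon leaves at time $jq/f_r+\phi_a(\ell y)+\text{const}+O(1/\ell)$. For fixed $y$, the count of such exits up to time $t$ is $f_r(t-\phi_a(\ell y))/q+\text{const}+O(1)$. Integrating over $y\in[0,q]$ gives the claimed estimate at the exit of $a$. The exit count is continuous because exit times increase strictly within a platoon. This proves the claim by induction.

The mean travel time of path $r$ on $a$ is $\Phi_a(\ell q)/(\ell q)$, so the total cost tends to the left side of (9). The limit formula follows from Theorem 2. □

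**Corollary 1** *Over all instances satisfying (A1) and (A2), the supremum of the price of steadiness is $2$. For travel times $\alpha_a+\beta_ax^p$ with a fixed $p\ge1$, it is $1+1/p$.*

*Proof* Apply Theorem 3 to a single arc with $\phi=\alpha+\beta x^p$ and a demand close to capacity. Then $\rho$ is close to one, and (8) shows that the bounds in Theorem 2 are approached. □

We now cut the arcs into consecutive segments. For this purpose it is convenient to compare $\phi$ with a tangent. Given a loading with $\lambda>0$, let $\alpha+\beta x$ be the tangent at a point $x_0\in(0,m(\lambda))$. Concavity of $x-\lambda\phi(x)$ shows that $0<\lambda\beta<1$ and $\alpha>0$. The root of $x=\lambda(\alpha+\beta x)$ lies in $(x_0,m(\lambda)]$ and so tends to $m(\lambda)$ as $x_0\uparrow m(\lambda)$.

In Lemmas 3 and 4, and in the single-arc estimates for Theorems 4 and 5, the symbols $\rho$, $\tau$ and $m$ refer to this tangent:

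$$\rho=\lambda\beta,\qquad\tau=\alpha/(1-\rho),\qquad m=\lambda\tau .$$

Define

$$W(t)=\min_{t'\ge t}\bigl(t'-\beta V(t')\bigr),\qquad \hat V(t)=\frac{t-W(t)}\beta\ \ge\ V(t).$$

The function $W$ is continuous and nondecreasing, and $W(t+T)=W(t)+(1-\rho)T$. In words, $\hat V$ is the smallest majorant of the exit count that grows at rate at most $1/\beta$.

**Lemma 3** *If $U(s)<\hat V(t)$, then $W(t)\ge W(s)+\alpha$. In particular, $\hat V\le U$.*

*Proof* Let $t'\ge t$ attain the minimum defining $W(t)$, so that $V(t')\ge\hat V(t)$. Let $s'$ be the last point of the support of $dU$ with $E(s')\le t'$. All cars entering during $(s',t']$ are on the arc at time $t'$. Hence $U(s')\ge V(t')>U(s)$, and so $s'>s$.

Since $t'\ge E(s')\ge s'+\alpha+\beta(U(s')-V(s'))$, we obtain

$$W(t)\ge t'-\beta U(s')\ge\alpha+s'-\beta V(s')\ge\alpha+W(s).$$

Taking $s=t$ gives the last claim. □

For a continuous periodic function $u$, let $u^*(t)$ be its maximum over $[t-\tau,t]$. The next lemma shows that the mean of this running maximum, applied to the deviation from steady flow, cannot increase across an arc.

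**Lemma 4** *Let $u(t)=U(t)-\lambda t$ and $v(t)=\hat V(t)-\lambda t+m$. Then $\langle v^*\rangle\le\langle u^*\rangle$.*

*Proof* It suffices to prove, for every $t$, that

$$v^*(t+\tau)\le(1-\rho)u^*(t)+\rho v^*(t).\tag{10}$$

Let $t'$ maximize $v$ on $[t,t+\tau]$. Let $s$ be the first time with $U(s)=\hat V(t')$, and put $d=t'-s-\tau$. Lemma 3 and continuity give $s\le t'$ and $W(t')\ge W(s)+\alpha$. Because $W(t)=(1-\rho)t-\beta v(t)+\beta m$, we have

$$v(t')=u(s)-\lambda d,\qquad v(t')\le v(s)+\frac{1-\rho}\beta\,d.\tag{11}$$

*Case 1: $s>t$.* Then $d<0$, so $v(s)>v(t')$. This contradicts the choice of $t'$.

*Case 2: $t-\tau\le s\le t$.* Adding the two relations in (11) with weights $1-\rho$ and $\rho$ eliminates $d$ and gives (10).

*Case 3: $s<t-\tau$.* The inequalities $\hat V(t')\le U(t-\tau)$ and $W(t)\le W(t')$ read

$$v(t')\le u(t-\tau)-\lambda(t'-t),\qquad v(t')\le v(t)+\frac{1-\rho}\beta\,(t'-t).$$

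The same weights give (10). □

Let $G_n$ be the network in which each arc $a$ is replaced by $n$ arcs in series with travel time $\phi_a(nx)/n$. Each segment holds $m_a(\lambda)/n$ cars in a steady flow, so $Z^{\rm st}$ is unchanged.

**Theorem 4** *Under (A1) and (A2), $Z_T(G_n)\ge(1-1/n)Z^{\rm st}$ for all $n$ and $T$.*

*Proof* Consider the segments of one arc $a$, with mean flow $\lambda>0$, and use the same tangent for all of them. Let $U_0,\dots,U_n$ be the counts at their endpoints, normalized so that segment $i$ holds $x_i=U_{i-1}-U_i$ cars. Put $u_i(t)=U_i(t)-\lambda t+im$.

Lemma 4 and $V\le\hat V$ give $\langle u_i^*\rangle\le\langle u_{i-1}^*\rangle$. Because $U_0$ is nondecreasing, $u_0^*\le u_0+m$. Therefore $\langle u_n\rangle\le\langle u_n^*\rangle\le\langle u_0\rangle+m$, and

$$\sum_{i=1}^n\langle x_i\rangle=nm+\langle u_0-u_n\rangle\ge(n-1)m .$$

Let the point of tangency increase, so that $m\to m_a(\lambda)/n$, and sum over the arcs. □

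## 5 Results for parallel arcs

Consider one OD pair with demand rate $h$, joined by $\ell\ge2$ identical parallel arcs. The two-arc network of [15] is the case $\ell=2$. The steady optimum divides the flow equally, so $Z^{\rm st}=\ell\,m(h/\ell)$. Platoons can now enter no faster than $h$, which limits the gain. The resulting bound has the same form as Anily's bound on the peak inventory of staggered replenishments [1, 9], and the averaging in the proof is in the same spirit.

**Theorem 5** *Under (A1) and (A2), $\ell$ identical parallel arcs satisfy $Z_T\ge\frac{\ell+1}{2\ell}Z^{\rm st}$ for every $T$. If $\phi(x)=\alpha+\beta x$, $\beta h\ge1$, and $T$ is a multiple of the steady travel time, then*

$$Z_T\le\frac{\ell+1}{2\ell}Z^{\rm st}+\frac{\alpha h}2 .$$

*Proof* For the lower bound, consider an arc with mean flow $\lambda>0$ and choose a tangent as in Sect. 4. For real $y$, let $(s_0,s_1]$ be the set of $s$ with $y-\alpha<W(s)\le y$, and put $X(y)=U(s_1)-U(s_0)$.

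Every $s>s_0$ has $W(s_1)<W(s)+\alpha$. Lemma 3 thus gives $\hat V(s_1)\le U(s_0)$, that is, $s_1\le y+\beta U(s_0)$. Also, $E(s)\ge\alpha+W(s)+\beta U(s)$ for all $s$, and $dU\le h\,dt$. For $s\in(s_0,s_1]$, adding the resulting bounds on $E(s)-s_1$ and $s_1-s$ yields

$$E(s)-s\ge\alpha+W(s)-y+\beta\bigl(U(s)-U(s_0)\bigr)+\frac{U(s_1)-U(s)}h .$$

Integrate with respect to $dU(s)$ over $(s_0,s_1]$, and then over $y$ in a period of length $P=(1-\rho)T$. Each $s$ is counted for $y\in[W(s),W(s)+\alpha)$. By (2),

$$\alpha T\langle x\rangle\ge\frac{\alpha^2\lambda T}2+\frac12\Bigl(\beta+\frac1h\Bigr)\int_0^PX^2\,dy .$$

The same count gives $\int_0^PX\,dy=\alpha\lambda T=mP$, so $\int_0^PX^2\,dy\ge m\alpha\lambda T$ by the Cauchy–Schwarz inequality. Since $\alpha\lambda=(1-\rho)m$, it follows that $\langle x\rangle\ge\frac12(1+\lambda/h)\,m$.

Letting the point of tangency increase, we may replace $m$ by $m(\lambda)$. The function $(1+\lambda/h)\,m(\lambda)$ is convex, and the mean flows add up to $h$. Summing over the arcs proves the lower bound.

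For the upper bound, let $\tau$ and $m=h\tau/\ell$ be the steady values, so that $\tau=\alpha+\beta m$. Send the whole demand to the arcs in turn, each for a time $\tau/\ell$. On one arc, place the end of a turn at time zero. The car at position $y\in[0,m]$ of that turn enters at time $-(m-y)/h$.

Let this car leave at time $\alpha+\beta y$, and repeat with period $\tau$. The cars of the previous turn then leave at rate $1/\beta$ during $[-\beta m,0]$. Because $\beta h\ge1$, the car at position $y$ finds $(m-y)/(\beta h)$ of them on the arc, together with $y$ cars of its own turn. Its travel time is $\alpha+\beta y+(m-y)/h$, which agrees with the prescribed exit time.

We thus have a FIFO loading, with mean travel time

$$\alpha+\frac{\beta m}2+\frac m{2h}=\frac{\ell+1}{2\ell}\,\tau+\frac\alpha2 .\tag{12}$$

Multiplying by $h$ completes the proof. □

**Corollary 2** *Over all travel time functions and demands satisfying (A1) and (A2), the supremum of the price of steadiness for $\ell$ identical parallel arcs is $2\ell/(\ell+1)$. Over all such instances of the form $G_n$ with a fixed $n\ge2$, the supremum lies between $2n/(2n-1)$ and $n/(n-1)$.*

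*Proof* The upper bounds are Theorems 5 and 4. For affine arcs, $\alpha/\tau\to0$ as the demand approaches capacity, so (12) proves the first claim.

For the second, cut each of the $\ell$ affine arcs into $n$ segments and use the alternating assignment, with period $\tau/n$, on the first segments. Each later segment receives $m/n$ cars in every interval of length $\tau/n$. A constant travel time $\tau/n$ on it therefore satisfies (1). The mean travel time of a trip is

$$\frac{n-1}n\,\tau+\frac1n\Bigl(\frac{\ell+1}{2\ell}\,\tau+\frac\alpha2\Bigr).$$

Let the demand approach capacity, and then let $\ell\to\infty$. □

Table 1 evaluates Theorem 5 for two arcs with the linear function $\phi(x)=1.5+2.5\,(x/100)$ of [15]. Each arc has capacity 40. At demand 50, every car in the steady optimum takes 4 units of time. If the operator switches arcs every 2 units, the travel times range from 3.5 to 4, so no car is worse off.

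**Table 1** Mean travel time per car in the two-arc network

| Demand rate | Steady optimum | Alternating assignment (12) | Lower bound for all horizons | Saving (%) |
|---|---|---|---|---|
| 50 | 4.00 | 3.75 | 3.00 | 6.25 |
| 60 | 6.00 | 5.25 | 4.50 | 12.50 |
| 70 | 12.00 | 9.75 | 9.00 | 18.75 |
| 78 | 60.00 | 45.75 | 45.00 | 23.75 |

## 6 Conclusion

The alternation observed in [15] does not depend on discrete time or varying demand. Under (A1) and (A2), any steady optimum that splits an OD pair can be improved on all long horizons, and the price of steadiness has the sharp bound 2. Dividing arcs into many lanes brings the periodic optimum down to the value of the convex program (7). Dividing them into $n$ segments keeps it within a fraction $1/n$ of the steady optimum, for every network and horizon.

Two problems remain open. We have not determined the exact optimum for two affine arcs at a fixed load. For $\beta h\ge1$, Theorem 5 locates the best mean travel time over all horizons only to within half the free-flow time. We also do not know whether $2n/(2n-1)$ is the exact worst-case price of steadiness for $n\ge2$ segments.

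## References

1. Anily, S.: Multi-item replenishment and storage problem (MIRSP): heuristics and bounds. Oper. Res. **39**, 233–243 (1991)
2. Antoniuk, S., Reiher, C.: Sets and partitions minimising small differences. arXiv:2410.23868 (2024)
3. Bittanti, S., Fronza, G., Guardabassi, G.: Periodic control: a frequency domain approach. IEEE Trans. Autom. Control **18**, 33–38 (1973)
4. Bramson, M.: Convergence to equilibria for fluid models of FIFO queueing networks. Queueing Syst. **22**, 5–45 (1996)
5. Carey, M., Ge, Y.: Convergence of a discretised travel-time model. Transport. Sci. **39**, 25–38 (2005)
6. Carey, M., McCartney, M.: Pseudo-periodicity in a travel-time model used in dynamic traffic assignment. Transport. Res. B **37**, 769–792 (2003)
7. Daganzo, C.: Properties of link travel time functions under dynamic loads. Transport. Res. B **29**, 95–98 (1995)
8. Friesz, T., Bernstein, D., Smith, T., Tobin, R., Wie, B.: A variational inequality formulation of the dynamic network user equilibrium problem. Oper. Res. **41**, 179–191 (1993)
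9. Gallego, G., Queyranne, M., Simchi-Levi, D.: Single resource multi-item inventory systems. Oper. Res. **44**, 580–595 (1996)
10. Gavril, F.: Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. SIAM J. Comput. **1**, 180–187 (1972)
11. Katriel, G.: Optimality of constant inflow for a linear system with a bottleneck entrance. arXiv:1912.05496 (2019)
12. Köhler, E., Skutella, M.: Flows over time with load-dependent transit times. SIAM J. Optim. **15**, 1185–1202 (2005)
13. Massas, R., Margaliot, M.: On the cost of entrainment in protein translation. arXiv:2607.25435 (2026)
14. Merchant, D.K., Nemhauser, G.L.: A model and an algorithm for the dynamic traffic assignment problems. Transport. Sci. **12**, 183–199 (1978)
15. Nahapetyan, A., Lawphongpanich, S.: Discrete-time dynamic traffic assignment models with periodic planning horizon: system optimum. J. Glob. Optim. **38**, 41–60 (2007)
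16. Orlin, J.B.: Minimum convex cost dynamic network flows. Math. Oper. Res. **9**, 190–207 (1984)
17. Scarsini, M., Schröder, M., Tomala, T.: Dynamic atomic congestion games with seasonal flows. Oper. Res. **66**, 327–339 (2018)
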